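# On the Weight Dynamics of Pre-Normalized Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When every layer of a network is scale-invariant, the growth of weight norms equalizes the effective learning rates (ELRs) of all layers. Pre-normalized residual networks lack this invariance, because their blocks add unnormalized outputs to a shared stream. We determine exactly when their ELRs still equalize under noise-driven training. The answer is governed by the *degree* of a block, the number of weight matrices after its last normalization layer. For identical blocks of degree one, ELR ratios converge to 1 at a polynomial rate. For degree two, they converge only at rate $1/\log t$, and the output variance of block $\ell$ relative to the first block decays like $1/(\log t\cdot\log\log t\cdots\log^{(\ell-1)}t)$. For gated blocks, which have degree three, every block after the first freezes and ELR ratios diverge. We give a necessary and sufficient condition for arbitrary mixtures of blocks, and branch scales that keep all blocks of degree two active. We prove that our model is the wide limit of the random-gradient dynamics of the network itself.

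## 1 Introduction

The layers of a deep network can receive gradients of very different sizes, yet they are usually trained with one learning rate. Normalization offers an explanation of why this works. A scale-invariant layer with large gradients grows quickly, and its growth reduces its later gradients. This feedback is called *auto rate-tuning*. It acts on every layer separately, since the rest of the network cannot see the layer's norm.

Pre-activation ResNets (He et al., 2016) and Pre-LN Transformers (Xiong et al., 2020) normalize the input of each residual branch and add its output to the stream unchanged. A block that grows therefore takes a larger share of the stream and suppresses the gradients of other blocks. This second feedback favors blocks that are already large. Our question is which feedback wins: *when do blocks that share a residual stream still tune themselves to a common learning speed?*

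## 2 Related Work and Contributions

Wu et al. (2018) and Arora et al. (2019) observed that the norm of a scale-invariant layer accumulates squared gradients, much like an adaptive step size. Ali Mehmeti-Göpel and Wand (2024) modeled the resulting evolution of ELR ratios. Assuming constant base gradients, they proved convergence to 1 for every constant learning rate and constructed a warm-up that reaches it in finitely many steps. They tested the model on a *random walk*, in which gradients are replaced by noise of matching size. They also pointed out that ResNet v2 and Transformer blocks fall outside their hypotheses. We take the update rule, the ELR and the random walk from their paper.

With weight decay, Wan et al. (2021) and Kosson et al. (2024) derived a common equilibrium rotation speed. Kosson et al. also treat scale-sensitive weights, one at a time, by absorbing the radial gradient into an effective weight decay.

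The variance recursions we use are familiar at initialization (Yang and Schoenholz, 2017; De and Smith, 2020). Sun et al. (2025) link the growth of the stream to ineffective deep blocks. Everett (2026) studies how the branch scale and the number of branch matrices affect rank at initialization. Chen et al. (2023) and Arditi et al. (2026) show that gradient noise can drive subnetworks or factored residual branches to zero. Our mechanism is different, since in our main model no weight norm ever decreases. It is closer to urns with power-law feedback, which pass from balance to monopoly at exponent one (Davis, 1990; Drinea et al., 2002).

To our knowledge, the coupled long-time dynamics of the norms in a residual stream have not been determined. In this work, we let base gradients depend on all weight norms, as the architecture dictates, and classify the architectures that auto-tune (Theorem 3.11). For identical blocks, the results are as follows. Here $E_\ell$ and $v_\ell$ are the ELR and the output variance of block $\ell\ge2$, and $t$ is the sum of the squared learning rates.

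| Degree | Example | $E_1/E_\ell$ | $v_\ell/v_1$ |
|---|---|---|---|
| 1 | ResNet v2 type block | $1+O(t^{-1/2})$ | positive limit |
| 2 | ReLU MLP | $1+\frac{1+o(1)}{2\log t}$ | $\sim 1/(\log t\cdots\log^{(\ell-1)}t)$ |
| 3 | Gated ReLU MLP | $\asymp t^{1/4}$ | $\asymp t^{-3/2}$ |

The results hold in discrete time, with no smallness assumption on the learning rate. Theorem 4.2 derives the model from the random walk.

## 3 Auto Rate-Tuning in a Shared Residual Stream

### 3.1 Placement of Normalization Layers and the Degree of a Block

For $x\in\mathbb R^n$, let $|x|^2=\|x\|_2^2/n$ and $N(x)=x/|x|$. Given an input $\xi$ with $|\xi|=1$, a readout vector $\zeta$ and fixed branch scales $\beta_\ell>0$, we consider

$$x_0=\beta_0W\xi,\qquad x_\ell=x_{\ell-1}+\beta_\ell F_\ell(x_{\ell-1})\quad(1\le \ell\le L),\qquad f=\frac{\langle\zeta,N(x_L)\rangle}{\sqrt n}.$$

Each branch $F_\ell$ is a composition of the units below, starting with one that contains $N$. All matrices are $n\times n$ and none is shared.

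| Unit | Factor | Gain |
|---|---|---|
| $z\mapsto W\phi(N(z))$ | $\mathbb E\phi(Z)^2$ | $\mathbb E\phi'(Z)^2/\mathbb E\phi(Z)^2$ |
| $z\mapsto W\rho(z)$ | $\mathbb E\rho(Z)^2$ | $1$ |
| $z\mapsto W_3\big(\rho(W_1N(z))\odot W_2N(z)\big)$ | $\mathbb E\rho(Z)^2$ | $2$ |

Here $Z$ is standard normal. The function $\phi$ is Lipschitz, non-constant and $C^1$ outside a finite set. The function $\rho\neq0$ is positively homogeneous of degree one, such as ReLU or the identity. The third unit is the gated unit of Shazeer (2020).

**Definition 3.1 (Degree, Multiplier and Gain).** A matrix is *exposed* if it comes after the last normalization layer of its branch. The *degree* $d_\ell$ of block $\ell$ is its number of exposed matrices. Its *multiplier* $b_\ell$ is $\beta_\ell^2$ times the factors of the units containing exposed matrices. Its *gain* $\chi_\ell$ is the product of the gains of all its units. The input layer is block $0$, with $d_0=1$ and $b_0=\beta_0^2$.

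For matrix $a$ of block $\ell$, let $\kappa_{\ell a}$ be the product of the gains of the later units in that block. Exposed matrices have $\kappa_{\ell a}=1$. All other matrices are scale-invariant.

### 3.2 Training Dynamics Induced by the Stream

Let $s_{\ell a}>0$ stand for $\|W_{\ell a}\|_F^2/n$, which we call the norm of the matrix for short. The variances of a branch and of the stream, and their ratios, are

$$v_\ell=b_\ell\prod_{a\text{ exposed}}s_{\ell a},\qquad S_\ell=\sum_{k\le\ell}v_k,\qquad p_\ell=\frac{v_\ell}{S_\ell},\qquad q_\ell=\frac{v_\ell}{S_{\ell-1}}\quad(\ell\ge1).$$

The variance of the backward signal at $x_\ell$ and the squared base gradient of block $\ell$ are

$$G_\ell=\frac1{S_L}\prod_{k>\ell}(1+\chi_kq_k),\qquad c_\ell^2=G_\ell v_\ell. \tag{1}$$

Throughout, the learning rates satisfy $0<\lambda_i\le\bar\lambda$ for some $\bar\lambda$, and $t_i=\sum_{j<i}\lambda_j^2\to\infty$.

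**Definition 3.2 (Residual Model).** Norms and effective learning rates are given by

$$s_{\ell a}(t_{i+1})=s_{\ell a}(t_i)+\lambda_i^2\,\frac{\kappa_{\ell a}c_\ell^2}{s_{\ell a}}(t_i),\qquad E_{\ell a}^2=\frac{\kappa_{\ell a}c_\ell^2}{s_{\ell a}^2}. \tag{2}$$

An architecture *auto-tunes* if, for all positive initial norms, the ELR ratio of every pair of matrices converges to 1.

With constant $c_\ell$, Eq. 2 is the discrete model of Ali Mehmeti-Göpel and Wand. In this section, multipliers and gains may be arbitrary positive numbers. We write $E_\ell$ for the ELR of any one matrix of block $\ell$, and our statements hold for every choice. Asymptotic statements refer to $t\to\infty$.

### 3.3 Blocks Do Not Auto-Tune Separately

Telescoping $S_\ell/S_L$ in Eq. 1 gives

$$c_\ell^2=p_\ell\prod_{k>\ell}\big(1+(\chi_k-1)p_k\big). \tag{3}$$

Each factor of the product lies between $1$ and $\chi_k$, so $c_\ell^2\asymp p_\ell\le1$. We extend all quantities to be constant on each interval $[t_i,t_{i+1})$ and define the piecewise linear function

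$$A_\ell(t)=1+2\int_0^tc_\ell^2 .$$

Then $\dot A_\ell\asymp p_\ell$ and $A_\ell=O(1+t)$. Since $p_0=1$, we also have $A_0\asymp1+t$.

**Lemma 3.3 (One Variable per Block).** For all $t\ge0$,

$$s_{\ell a}^2=\kappa_{\ell a}A_\ell\, e^{O(A_\ell^{-1/2})},\qquad v_\ell=b_\ell A_\ell^{d_\ell/2}e^{O(A_\ell^{-1/2})},\qquad E_\ell^2=\frac{\dot A_\ell}{2A_\ell}e^{O(A_\ell^{-1/2})}.$$

The constants depend only on the architecture, on $\bar\lambda$ and on the initial norms of block $\ell$. In particular, $E_0^2\asymp1/t$.

*Proof.* We drop the indices and put $\Delta_j=A(t_{j+1})-A(t_j)$. Squaring Eq. 2 and summing gives

$$s^2(t_i)=s^2(0)+\kappa\,(A(t_i)-1)+\sum_{j<i}\frac{\kappa^2\Delta_j^2}{4s^2(t_j)}.$$

Hence $s^2(t_i)\ge\min(s^2(0),\kappa)A(t_i)$. The $\Delta_j$ are bounded, so the sum is at most $C\sum_{j<i}\Delta_j/A(t_{j+1})\le C\log A(t_i)$. At all times we therefore have $s^2\asymp A$ and $s^2=\kappa A+O(1+\log A)$. This proves the first formula, and the others follow by substitution. ∎

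To compare block $\ell$ with a *reference block* $m<\ell$ for which $A_m\asymp t$, we set

$$u=\log A_m,\qquad y_\ell=\frac{A_\ell}{A_m},\qquad \Gamma_{m\ell}=\frac{G_m}{G_\ell}=\prod_{k=m+1}^{\ell}(1+\chi_kq_k).$$

A prime on these quantities denotes $d/du$. Almost everywhere,

$$(\log y_\ell)'=g_\ell-1,\qquad g_\ell:=(\log A_\ell)'=\frac{v_\ell}{v_m\,y_\ell\,\Gamma_{m\ell}},\qquad \frac{E_\ell^2}{E_m^2}=g_\ell\,e^{O(A_\ell^{-1/2}+A_m^{-1/2})}. \tag{4}$$

If both blocks have degree $d$, then $g_\ell$ contains the factor $y_\ell^{d/2-1}$. Falling behind thus speeds a block up when $d=1$ and slows it down when $d\ge3$. The next two lemmas are our tools for analyzing Eq. 4.

**Lemma 3.4 (Restoring Feedback).** Let $\Psi:(0,\infty)\to(0,\infty)$ be $C^1$ and strictly decreasing to $0$. Let $y^*$ solve $\Psi(y^*)=1$, with $y^*=0$ if there is no solution. Suppose that $y(u)>0$ is locally Lipschitz and that $(\log y)'=e^{\varepsilon(u)}\Psi(y)-1$ almost everywhere, where $\varepsilon(u)\to0$.

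1. Then $y\to y^*$.
2. If also $y^*>0$, $y^*\frac{d\Psi}{dy}(y^*)<-\frac12$ and $\varepsilon=O(e^{-u/2})$, then $y=y^*+O(e^{-u/2})$.

*Proof.* Fix $\eta>0$. For large $u$, the derivative $(\log y)'$ is below a negative constant whenever $y\ge y^*+\eta$. It is above a positive constant whenever $y\le y^*-\eta$. This gives the first claim.

For the second, $z=|\log(y/y^*)|$ eventually satisfies $z'\le-\theta z+Ce^{-u/2}$ with some $\theta>1/2$. Integrating gives $z=O(e^{-u/2})$. ∎

**Lemma 3.5 (Takeover).** Let $D=\max_{k<m}d_k\le2$ and $d_m>D$. Then $A_m\ge c(1+t)$, where $c>0$ does not depend on the initial norms of the blocks after $m$. Moreover $p_m\to1$. If $p_k$ converges for all $k<m$, then $E_m/E_0\to1$.

*Proof.* Put $T=1+t$. By Lemma 3.3, $S_{m-1}=O(T^{D/2})$, and so

$$\dot A_m\ge c_1\min\big(1,\;A_m^{(D+1)/2}\,T^{-D/2}\big),$$

with $c_1$ independent of the later initial norms. In particular $\dot A_m\ge c_1/T$, so $A_m\ge c_1\log T$.

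The second entry of the minimum equals $A_m/T$ times $\sqrt T$ if $D=1$, and times $\sqrt{A_m}$ if $D=2$. Beyond some $T_0$ depending only on $c_1$, we thus have $\dot A_m\ge\min(c_1,2A_m/T)$. From then on, $A_m/T$ increases whenever it is below $c_1$. Hence $A_m/T\ge\min(c_1,1/T_0)$ at all times.

It follows that $v_m\asymp t^{d_m/2}$ and $p_m\to1$. If the earlier $p_k$ converge, Eq. 3 shows that $\dot A_m/\dot A_0$ has a positive limit. Then $A_m/A_0$ has the same limit, and Lemma 3.3 gives $E_m/E_0\to1$. ∎

### 3.4 Analysis for Degree One

**Theorem 3.6 (Convergence to a Balanced Stream).** Suppose $d_k=1$ for all $k\le\ell$, where $\ell\ge1$. Then

$$E_\ell/E_0=1+O(t^{-1/2}),\qquad q_\ell=q_\ell^*+O(t^{-1/2}).$$

The limits are positive and are determined by $p_0^*=1$ and

$$q_\ell^*(1+\chi_\ell q_\ell^*)=(b_\ell/b_{\ell-1})^2\,p_{\ell-1}^*,\qquad p_\ell^*=\frac{q_\ell^*}{1+q_\ell^*}. \tag{5}$$

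*Proof.* For $k\le\ell$ we have $S_k=O(\sqrt t)$, so $\dot A_k\ge c\sqrt{A_k/t}$ and $A_k\asymp t$. All errors in Lemma 3.3 are therefore $O(t^{-1/2})$.

We use reference block $0$ and show by induction that $y_\ell$ has a positive limit, approached at rate $O(t^{-1/2})$. If this holds for the earlier blocks, it also holds for $S_{\ell-1}/v_0$ and $\Gamma_{0,\ell-1}$. Since $v_\ell/v_0=(b_\ell/b_0)\sqrt{y_\ell}\,e^{O(t^{-1/2})}$, Eq. 4 becomes

$$g_\ell=e^{O(e^{-u/2})}\,\Psi(y_\ell),\qquad \Psi(y)=\frac{\mu}{\sqrt y\,(1+\nu\sqrt y)},$$

with constants $\mu,\nu>0$. This $\Psi$ crosses $1$, and $d\log\Psi/d\log y<-1/2$. Lemma 3.4 completes the induction and gives $g_\ell=1+O(t^{-1/2})$.

Finally, the exposed matrix of block $\ell$ has $E_\ell^2=G_\ell b_\ell^2/v_\ell$. Inserting this into $E_\ell/E_{\ell-1}\to1$ gives Eq. 5. ∎

For identical blocks of gain $\chi$, Eq. 5 reads $1/q_\ell^*-1/q_{\ell-1}^*=1+\chi/(1+\chi q_\ell^*)$ for $\ell\ge2$. Hence $q_\ell^*\sim1/((1+\chi)\ell)$ for large $\ell$. The ResNet v2 placement thus preserves auto rate-tuning in this model, although it breaks scale invariance.

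### 3.5 Analysis for Degree Two

**Theorem 3.7 (Record Multipliers).** Suppose $d_k\le2$ for all $k\le\ell$, and let $m\le\ell$ be the first block of degree two. Put $B_\ell=\max\{b_k:k\le\ell,\ d_k=2\}$.

1. If $d_\ell=2$, then $E_\ell/E_0\to\sqrt{b_\ell/B_\ell}$.
2. If $d_\ell=1$, then $E_\ell/E_0\asymp(\log t)^{-1/2}$.
3. We have $p_m\to1$, and $1+\chi_\ell q_\ell\to B_\ell/B_{\ell-1}$ if $\ell>m$.

*Proof.* The case $\ell=m$ follows from Theorem 3.6 and Lemma 3.5. We continue by induction. For $\ell>m$ we have $S_{\ell-1}\asymp S_\ell\asymp t$. Thus $\dot A_\ell\asymp A_\ell^{d_\ell/2}/t$, and $A_\ell\to\infty$.

If $d_\ell=1$, integration gives $\sqrt{A_\ell}\asymp\log t$. Then $q_\ell\to0$ and $E_\ell^2\asymp1/(t\log t)$, as claimed.

If $d_\ell=2$, we use reference block $m$. By induction, $\Gamma_{m,\ell-1}\to B_{\ell-1}/b_m$, and

$$S_{\ell-1}/v_m=p_m^{-1}\prod_{m<k<\ell}(1+q_k)$$

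has a finite positive limit. Since $v_\ell/v_m\sim(b_\ell/b_m)y_\ell$, there is $\nu>0$ such that

$$\chi_\ell q_\ell\sim\nu y_\ell,\qquad g_\ell\sim\frac{b_\ell/B_{\ell-1}}{1+\nu y_\ell}.$$

Lemma 3.4 gives $1+\nu y_\ell\to\max(1,b_\ell/B_{\ell-1})=B_\ell/B_{\ell-1}$. Hence $g_\ell\to b_\ell/B_\ell$. ∎

A block of degree two therefore keeps a positive fraction $p_\ell$ of the stream only if its multiplier sets a strict record. Identical blocks, the usual choice in practice, lie exactly on the boundary. We write $\log^{(j)}$ for the $j$-fold iterated logarithm.

**Theorem 3.8 (Iterated Logarithms).** Let $d_\ell=2$ and $b_\ell=b$ for $1\le\ell\le L$. For every initialization and every $2\le\ell\le L$,

$$\frac{v_\ell}{v_1}\sim\frac1{\chi_\ell\,\log t\,\log^{(2)}t\cdots\log^{(\ell-1)}t},\qquad \frac{E_1}{E_\ell}=1+\frac{1+o(1)}{2\log t}.$$

*Proof.* We use reference block $1$, so that $u=\log t+O(1)$, and set $y_1=g_1=\Gamma_{11}=1$. By Theorem 3.7, for $\ell\ge2$ we have $q_\ell\to0$, $S_{\ell-1}\sim v_1$ and $g_\ell\to1$. Consequently

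$$q_\ell\sim v_\ell/v_1\sim y_\ell=e^{o(u)}.$$

In particular $A_\ell=e^{u+o(u)}$, so the errors in Lemma 3.3 are $O(e^{-u/3})$. Eq. 4 now gives $g_\ell=1/\Gamma_{1\ell}+O(e^{-u/3})$.

For $w=y_{\ell-1}/y_\ell$, we obtain

$$(\log w)'=g_{\ell-1}-g_\ell=\frac{\chi_\ell q_\ell}{\Gamma_{1\ell}}+O(e^{-u/3})\sim\chi_\ell y_\ell .$$

The error term is negligible because $y_\ell=e^{o(u)}$. Multiplying by $w$ yields

$$(y_{\ell-1}/y_\ell)'\sim\chi_\ell\,y_{\ell-1}. \tag{6}$$

Let $P_0=u$ and $P_j=P_{j-1}\log^{(j)}u$, so that $(\log^{(j+1)}u)'=1/P_j$. For $\ell=2$, Eq. 6 gives $y_2\sim1/(\chi_2P_0)$. If $y_{\ell-1}\sim1/(\chi_{\ell-1}P_{\ell-3})$, the right side of Eq. 6 has a divergent integral, and

$$y_{\ell-1}/y_\ell\sim(\chi_\ell/\chi_{\ell-1})\log^{(\ell-2)}u.$$

Thus $y_\ell\sim1/(\chi_\ell P_{\ell-2})$, which proves the first formula by induction. The second follows from

$$E_1^2/E_\ell^2=\Gamma_{1\ell}\,(1+O(e^{-u/3}))=1+(1+o(1))/u. \qquad ∎$$

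Reaching an ELR ratio of $1+\epsilon$ thus takes time $\exp((1+o(1))/(2\epsilon))$ as $\epsilon\to0$. The leading constant depends neither on the initialization nor on the gains.

The hierarchy among the later blocks emerges extremely slowly. By contrast, the time until the first block dominates is only linear in the depth.

**Proposition 3.9 (Takeover Time).** In Theorem 3.8, let all gains be $1$ and let all matrices start with the same norm. For every $\epsilon>0$ there is $C_\epsilon$, independent of $L$, such that $\sum_{\ell\ge2}v_\ell(t_i)\le\epsilon\,v_1(t_i)$ whenever $t_i\ge C_\epsilon L$.

We defer the proof to Appendix A. The order $L$ is optimal, since $v_1=O(1+t)$ and the other blocks never shrink.

### 3.6 Analysis for Bigger Degrees

We say that a block *freezes* if its norms stay bounded. Since Eq. 2 multiplies each norm by $1+\lambda_i^2E_{\ell a}^2$, this means that the squared relative updates of the block have a finite sum.

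**Theorem 3.10 (Freezing).** Let $m$ be the first block of degree at least three.

1. We have $E_m/E_0\to1$.
2. Fix the initial norms of blocks $0,\dots,m$. Every block $\ell>m$ with small enough initial norms freezes, and then $E_\ell/E_0=O(t^{-(d_m-2)/4})$.
3. Suppose that $d_1=\dots=d_L=d\ge3$ and that, for all $\ell\ge2$,
$$\Big(\frac{b_\ell}{b_1}\Big)^2<\frac{\chi_\ell^{\,d-2}\,d^d}{4(d-2)^{d-2}}. \tag{7}$$
Then for every initialization, all blocks $\ell\ge2$ freeze and $E_1/E_\ell\asymp t^{(d-2)/4}$.

*Proof.* The first claim follows from Lemma 3.5, because the earlier $p_k$ converge by Theorems 3.6 and 3.7.

For the second claim, the same lemma gives $G_\ell\asymp1/S_\ell\le C(1+t)^{-d_m/2}$. Hence $\sum_i\lambda_i^2b_\ell G_\ell(t_i)\le K$ for a constant $K$ that does not depend on the initial norms after block $m$.

If $d_\ell=1$, the exposed norm grows by at most $K$ in total. If $d_\ell\ge2$, consider the largest exposed norm. While it is at most $1$, one step multiplies it by at most $1+\lambda_i^2b_\ell G_\ell$. If it starts below $e^{-K}$, it therefore never exceeds $1$. In both cases $A_\ell$ is bounded by Lemma 3.3, so the block freezes and $E_\ell^2\asymp1/S_\ell$.

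For the third claim, we use reference block $1$ and assume inductively that blocks $2,\dots,\ell-1$ freeze. Then $S_{\ell-1}\sim v_1$ and $\Gamma_{1,\ell-1}\to1$. Suppose that $A_\ell\to\infty$. With $\mu=b_\ell/b_1$, Eq. 4 gives

$$g_\ell\sim\Psi(y_\ell),\qquad\Psi(y)=\frac{\mu\,y^{d/2-1}}{1+\chi_\ell\mu\,y^{d/2}}.$$

The maximum of $\Psi$ is attained where $\chi_\ell\mu y^{d/2}=(d-2)/2$, and by Eq. 7,

$$(\max\Psi)^d=\frac{4(d-2)^{d-2}\mu^2}{\chi_\ell^{\,d-2}d^d}<1.$$

So $y_\ell$ decays exponentially in $u$. Then $(\log A_\ell)'=g_\ell=O(\sqrt{y_\ell})$ is integrable, which contradicts $A_\ell\to\infty$. Block $\ell$ therefore freezes, and $E_\ell^2\asymp1/S_\ell\asymp t^{-d/2}$. ∎

For branches consisting of one gated unit, Eq. 7 reads $(b_\ell/b_1)^2<27/2$. Identical blocks satisfy it.

### 3.7 Necessary and Sufficient Conditions for Auto Rate-Tuning

**Theorem 3.11 (Classification).** An architecture auto-tunes if and only if all of the following hold:

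1. Every block except possibly the last has degree at most two.
2. The degrees are non-decreasing in depth.
3. The multipliers of the blocks of degree two are non-decreasing in depth.

*Proof.* If condition 1 fails, Theorem 3.10(2) provides an initialization for which some ratio tends to $0$. Now assume condition 1. If condition 2 fails, a block of degree one follows a block of degree two, and Theorem 3.7(2) applies. If condition 3 fails, some block of degree two has $b_\ell<B_\ell$, and Theorem 3.7(1) gives a limit below $1$.

Conversely, assume all three conditions. Then $E_\ell/E_0\to1$ for the blocks of degree one by Theorem 3.6, for those of degree two by Theorem 3.7(1), and for a last block of higher degree by Theorem 3.10(1). ∎

The gains, which cause gradient explosion at initialization, play no role in this criterion.

### 3.8 Warm-Up and Branch Scales

For scale-invariant layers, a suitable warm-up equalizes all ELRs exactly. For blocks of degree two, there is an obstruction that no schedule can remove.

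**Proposition 3.12 (No Equalizing Warm-Up).** Let $j<k$ be blocks of degree two. Let $\bar E_j$ and $\bar E_k$ be the geometric means of their exposed ELRs. For all values of the norms,

$$\bar E_j^2/\bar E_k^2=(b_j/b_k)\,\Gamma_{jk}>b_j/b_k.$$

*Proof.* By Eqs. 1 and 2, $\bar E_\ell^2=c_\ell^2\,b_\ell/v_\ell=b_\ell G_\ell$. ∎

For identical blocks, $\bar E_1^2/\bar E_L^2\le1+\epsilon$ therefore forces $\sum_{\ell\ge2}\chi_\ell q_\ell\le\epsilon$. A small ELR spread then means that the later blocks contribute almost nothing. Branch scales that increase with depth avoid this.

**Corollary 3.13 (Prescribing the Limit).** Let $d_1=\dots=d_L=2$, and choose any $q_2^*,\dots,q_L^*>0$. If $b_\ell=b_{\ell-1}(1+\chi_\ell q_\ell^*)$ for $\ell\ge2$, the network auto-tunes and $q_\ell\to q_\ell^*$ from every initialization. In particular, two-matrix ReLU branches with $\beta_\ell=\sqrt\ell$ satisfy $v_\ell/v_1\to1$.

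*Proof.* Apply Theorem 3.7. In the special case, $q_\ell\to1/(\ell-1)$ and $p_1\to1$, so $S_\ell/v_1\to\ell$. ∎

## 4 Model Validation and Limitations

We now show that Eqs. 1 and 2 describe the network of Section 3.1 under the random walk of Ali Mehmeti-Göpel and Wand (2024, Algorithm 1).

**Definition 4.1 (Random Walk).** Draw the entries of $W_{\ell a}$ from $\mathcal N(0,s_{\ell a}(0)/n)$ and those of $\zeta$ from $\mathcal N(0,1)$, all independently. In step $i$, compute the gradient $\nabla W$ of $f$ for every matrix $W$. For each, draw a fresh matrix with independent $\mathcal N(0,\|\nabla W\|_F^2/n^2)$ entries, remove its component along $W$, and subtract $\lambda_i$ times the result from $W$.

Derivatives at kinks are set to zero. So are all gradients if some normalization layer receives the zero vector.

**Theorem 4.2 (Wide Limit).** Fix the architecture, the schedule, a step $i$ and $\epsilon,k>0$. With probability $1-O(n^{-k})$, every matrix satisfies

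$$\Big|\frac{\|W_{\ell a}(t_i)\|_F^2}{n}-s_{\ell a}(t_i)\Big|\le\epsilon,\qquad\Big|\frac{\|\nabla W_{\ell a}(t_i)\|_F}{\|W_{\ell a}(t_i)\|_F}-E_{\ell a}(t_i)\Big|\le\epsilon .$$

The proof is in Appendix A. The difficulty is that each step size depends on all weights, so the matrices do not remain independent. We show that this dependence costs only a polynomial factor in probability.

The width tends to infinity first and the time second. We make no claim about infinite time at a fixed width. The random walk also omits learning. In particular, real gradients of exposed matrices can have a systematic radial component (Kosson et al., 2024).

## 5 Discussion and Future Work

Under noise-driven training, scale invariance of each layer is not needed for ELRs to equalize. In a pre-normalized residual network, one exposed matrix per block is always harmless. Two are critical, and the outcome is decided by the order of the multipliers. Three can freeze all later blocks. Stacks of identical two-matrix or gated branches thus have a built-in drift toward a stream dominated by the first block.

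The classification suggests two remedies. A normalization layer before the last matrix of every branch reduces all degrees to one. Alternatively, two-matrix branches can be given scales that increase with depth.

We have run no experiments, and it remains to be measured how strong the drift is next to the learning signal. Our analysis does not cover attention over several tokens, momentum or adaptive optimizers. In particular, it does not contradict the benefits of decreasing branch scales reported by Sun et al. (2025) for language model training. Appendix B treats weight decay in the critical case.

## A Additional Proofs

*Proof of Proposition 3.9.* With unit gains, $G_\ell=1/S_\ell$, so blocks $0$ and $1$ evolve independently of $L$. By Lemma 3.5, $v_1\ge c(1+t)$ and $p:=\inf_tp_1>0$, with constants independent of $L$.

The two exposed norms of each block stay equal, so step $i$ multiplies $v_\ell$ by $(1+\lambda_i^2b/S_\ell)^2$. Write $\Delta$ for the increment in one step. Since $S_1\le S_\ell$,

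$$\frac{\Delta v_\ell}{v_\ell}\le\frac{S_1}{S_\ell}\,\frac{\Delta v_1}{v_1}.$$

Let $Y=\sum_{\ell\ge2}v_\ell/v_1$. We have $\sum_{\ell\ge2}v_\ell/S_\ell\le\log(S_L/S_1)=\log(1+p_1Y)$, and therefore

$$\sum_{\ell\ge2}\Delta v_\ell\le\frac{\log(1+p_1Y)}{p_1}\,\Delta v_1\le\psi(Y)\,\Delta v_1,\qquad\psi(Y):=\frac{\log(1+pY)}p .$$

It follows that

$$Y(t_j)-Y(t_{j+1})\ge\big(Y(t_j)-\psi(Y(t_j))\big)\frac{\Delta v_1(t_j)}{v_1(t_{j+1})}.$$

The function $Y-\psi(Y)$ is positive and increasing, and $Y(0)=L-1$. If $Y(t_i)>\epsilon$, we conclude that

$$\sum_{j<i}\frac{\Delta v_1(t_j)}{v_1(t_{j+1})}\le\int_\epsilon^{L}\frac{dY}{Y-\psi(Y)}\le\log L+C'_\epsilon .$$

The last bound holds because the integrand is $1/Y+O(Y^{-2}\log Y)$ for large $Y$.

Each summand differs from $\log(v_1(t_{j+1})/v_1(t_j))$ by at most $\Delta v_1(t_j)\big(1/v_1(t_j)-1/v_1(t_{j+1})\big)$. The increments $\Delta v_1$ are bounded, so these errors have a bounded sum. Hence $\log v_1(t_i)\le\log L+C''_\epsilon$. Together with $v_1\ge c(1+t)$, this gives $t_i<C_\epsilon L$. ∎

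*Proof of Theorem 4.2.* We call an event *negligible* if its probability is $O(n^{-k})$ for every $k$.

**Step 1: Independent Gaussian weights.** Under $\mathbb P_\sigma$, let $\zeta$ be standard Gaussian and let the matrices be independent, with $\mathcal N(0,\sigma_W/n)$ entries. All estimates in this step are uniform for $\sigma_W$ in a compact subset of $(0,\infty)$. We use Gaussian conditioning, as in Bayati and Montanari (2011) and Yang (2020), and keep track of failure probabilities.

The input $z$ of a matrix $W$ is independent of $W$. So $Wz=\sqrt{\sigma_W}\,|z|\,Z_W$, with independent standard Gaussian vectors $Z_W$. Let $\Pi$ be the projection onto $z^\perp$. Jointly for all matrices, we may write

$$W=\frac{(Wz)z^\top}{\|z\|_2^2}+\widetilde W\Pi,$$

where the $\widetilde W$ are independent copies of the matrices, independent of $\zeta$ and of all $Z_W$.

Let $\delta=\sqrt n\,\partial f/\partial(Wz)$. This vector depends only on $\zeta$, the forward pass and the copies downstream of $W$. Going through the matrices in reverse order, we get

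$$W^\top\delta=\frac{\langle Wz,\delta\rangle}{\|z\|_2^2}\,z+\sqrt{\sigma_W}\,|\delta|\;\Pi\widetilde Z_W,$$

with further independent standard Gaussian vectors $\widetilde Z_W$. A normalization layer with input $z$ maps a backward vector $\delta$ to $\Pi\delta/|z|$.

Define *ideal* forward and backward vectors by the same recursions, with three changes:

- Drop the first term of $W^\top\delta$.
- Replace $\Pi$ by the identity.
- Replace each $|\cdot|$ by the root second moment of a coordinate of the corresponding ideal vector.

The input enters only through $|\xi|=1$. The ideal coordinates are therefore i.i.d. across the $n$ positions and have all moments. Each ideal backward coordinate is linear in the coordinates of $\zeta$ and the $\widetilde Z_W$, so it is uncorrelated with every ideal forward coordinate. By the Marcinkiewicz–Zygmund and Markov inequalities, a fixed deviation of an empirical mean of such variables is negligible.

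Write $a\approx\bar a$ if the event $\frac1n\sum_j|a_j-\bar a_j|^r>\eta$ is negligible for all $r\ge1$ and $\eta>0$. By induction along the forward and then the backward pass, every vector is $\approx$ its ideal version:

- Sums, coordinate-wise products and Lipschitz maps preserve $\approx$, by Hölder's inequality.
- Each $|\cdot|$ concentrates at a positive constant, and the coefficients of the dropped rank-one terms concentrate at $0$. In particular, zero inputs are negligible.
- The maps $\phi'$ and $\rho'$ are bounded and have finitely many discontinuities, and their ideal arguments are non-degenerate Gaussians. Outside a negligible event, all but an arbitrarily small fraction of these arguments lie in a compact set away from the discontinuities. Uniform continuity near that set shows that these maps preserve $\approx$ as well.

It remains to compute with ideal vectors. Branch outputs are independent centered Gaussians, so their variances are $v_\ell$ and that of the stream is $S_\ell$.

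Along any connection, let $\Phi$ be the product of the forward and backward second moments. Going backward, $\Phi$ is unchanged by matrices, by $N$, and by $\rho$, since $\mathbb E\rho'(Z)^2=\mathbb E\rho(Z)^2$. The map $\phi$ multiplies it by $\mathbb E\phi'(Z)^2/\mathbb E\phi(Z)^2$. A gate passes it unchanged to each of its two inputs. Backward vectors that merge are uncorrelated, so their second moments add. Each unit therefore multiplies $\Phi$ by its gain.

This gives $G_L=1/S_L$ and $G_{\ell-1}=G_\ell+\chi_\ell G_\ell v_\ell/S_{\ell-1}$, which is Eq. 1. Moreover, $\|\nabla W_{\ell a}\|_F^2/n=|\delta|^2|z|^2$ concentrates at

$$\kappa_{\ell a}c_\ell^2/s_{\ell a}, \tag{8}$$

evaluated at $s=\sigma$. Since $\|W\|_F^2/n$ concentrates at $\sigma_W$, we may also evaluate Eq. 8 at the actual norms.

**Step 2: Comparison with Gaussian weights.** Call $\gamma=\lambda_j^2\|\nabla W(t_j)\|_F^2/n$ a *step size*. Fix $C>1$, and let $H$ be the event that all step sizes before step $i$ lie in $[1/C,C]$. Let $\mathcal B$ be a measurable set of configurations $(\zeta,W)$ in which all norms lie in $[1/C,C]$. We claim that

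$$\mathbb P\big(H,\ (\zeta,W(t_i))\in\mathcal B\big)\le n^{O(1)}\sup_{\sigma}\mathbb P_\sigma(\mathcal B), \tag{9}$$

where every $\sigma_W$ ranges over $[1/(2C),2C]$.

Let $Q_\gamma(W,\cdot)$ be the Gaussian law on $W+W^\perp$ with center $W$ and variance $\gamma/n$ in each direction. Given the past, the matrices move independently according to these kernels. If $\gamma\le\tilde\gamma\le(1+n^{-2})\gamma$, comparing densities gives

$$Q_\gamma\le(\tilde\gamma/\gamma)^{(n^2-1)/2}\,Q_{\tilde\gamma}\le2Q_{\tilde\gamma}.$$

For all $\gamma\in[1/C,C]$, we thus have $Q_\gamma\le2\sum_{\tilde\gamma}Q_{\tilde\gamma}$, where the sum runs over a fixed geometric grid of $O(n^2)$ points. We apply this to each matrix and each step. On $H$, the law of $(\zeta,W(t_i))$ is then bounded by a constant times a sum of $n^{O(1)}$ laws of walks with *deterministic* step sizes.

In such a walk, $\zeta$ and the matrices are independent, and the law of each matrix is invariant under all rotations of $\mathbb R^{n^2}$. By Pythagoras, $\|W(t_i)\|_F^2/n$ is a sum of independent scaled chi-squared variables. The first summand is $s(0)X$, where $n^2X$ is chi-squared with $n^2$ degrees of freedom. Its density is $O(n)$, and hence so is the density of the sum.

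Now integrate the Gaussian law of one matrix over $\sigma_W\in[1/(2C),2C]$. The resulting measure is also rotation-invariant. Under it, the density of $\|W\|_F^2/n$ on $[1/C,C]$ is at least

$$\mathbb E\big[X^{-1}\mathbf 1\{\tfrac12\le X\le2\}\big]\ge\tfrac14$$

for large $n$. A rotation-invariant measure is determined by its radial part, so comparing radial densities for each matrix proves Eq. 9.

**Step 3: Induction over the steps.** Assume the theorem for all steps before $i$. Choose $C$ so that $[2/C,C/2]$ contains the model's norms up to step $i$ and its step sizes before step $i$. Then the complement of $H$ is negligible.

Each step increases $\|W\|_F^2/n$ by $\gamma/n^2$ times a fresh chi-squared variable with $n^2-1$ degrees of freedom. The norms at step $i$ therefore concentrate at the values given by Eq. 2.

Let $\mathcal B$ be the set of configurations with norms in $[1/C,C]$ in which some $\|\nabla W\|_F^2/n$ differs by more than $\eta$ from Eq. 8, evaluated at the actual norms. By Step 1 and Eq. 9, the event $(\zeta,W(t_i))\in\mathcal B$ is negligible for every $\eta>0$. Continuity of Eq. 8 now gives the claim for the ELRs at step $i$. ∎

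## B Weight Decay

Weight decay gives scale-invariant layers a common equilibrium ELR (Wan et al., 2021). It does not remove the disparities of Theorem 3.7. We show this in the continuous-time version of our model,

$$\dot s_{\ell a}=\kappa_{\ell a}c_\ell^2/s_{\ell a}-\omega s_{\ell a},\qquad\omega>0.$$

**Proposition B.1 (Records Under Weight Decay).** Let all branches consist of two exposed matrices with equal initial norms, let all gains be $1$, and assume $b_0\sqrt\omega<b_1$. Then $E_0^2\to\omega$ and $E_\ell^2\to\omega b_\ell/B_\ell$ for $\ell\ge1$. For $\ell\ge2$, we have $v_\ell\to(B_\ell-B_{\ell-1})/\omega$.

*Proof.* We have $c_0=1$, so the norm of the input layer tends to $\omega^{-1/2}$. Thus $E_0^2\to\omega$ and $S_0\to b_0/\sqrt\omega<b_1/\omega$.

The two norms of each branch stay equal, which gives $\dot v_\ell=2v_\ell(b_\ell/S_\ell-\omega)$. Suppose that $S_{\ell-1}\to S^*>0$. Lemma 3.4 applies with $u=2\omega t$, $y=v_\ell$ and $\Psi(y)=b_\ell/(\omega(S^*+y))$. It gives $S_\ell\to\max(S^*,b_\ell/\omega)$. By induction, $S_\ell\to B_\ell/\omega$, and the claims follow from $E_\ell^2=b_\ell/S_\ell$. ∎

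For identical blocks, the weights of every branch after the first therefore decay to zero.
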